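\documentclass[12pt,authoryear]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\E}{\mathbb{E}}

\title{On lower $\psi$-mixing and interlaced $\rho$-mixing of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a stationary Markov chain with a continuous marginal distribution, and assume that the absolutely continuous part of one of its $m$-step copulas has a density bounded away from zero almost everywhere. We give a short, self-contained proof of Longla's theorem that the chain is lower $\psi$-mixing, $\phi$-mixing, $\beta$-mixing, $\rho$-mixing and interlaced $\rho$-mixing, all at exponential rates. The last conclusion has so far rested on a theorem of Bradley. Here it follows from the orthogonality of martingale increments and the Cauchy--Schwarz inequality. The same argument shows that every real-valued $\phi$-mixing Markov chain is interlaced $\rho$-mixing.
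\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and background}

Limit theorems for a copula-based Markov chain are usually obtained from its mixing properties, so it is useful to be able to read these properties off the copula. The main theorem of \citet{Longla2015} gives such a criterion. If the marginal distribution is absolutely continuous, then a positive lower bound on the density of the absolutely continuous part of some $m$-step copula implies five mixing conditions, each at an exponential rate.

Four of these conditions compare the past with the future, and they are elementary consequences of the lower bound. The difficulty lies in the fifth, interlaced $\rho$-mixing. It compares two sets of times that may alternate arbitrarily often, so one cannot afford a separate error term for each alternation. Longla shows that a lower $\psi$-mixing coefficient is positive and then quotes \citet{Bradley1997}, a paper devoted to deducing interlaced $\rho$-mixing from this positivity. We know of no other proof of that implication for general state spaces. A separate, easier proof for finite state spaces is in Theorem 7.15 of \citet{Bradley2007}.

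We prove all five conclusions, with explicit constants, and without quoting any theorem on mixing. The idea is to reveal the chain one step at a time. A function of $(X_s, s\in S)$ acquires nearly all of its variance at the times of $S$ or shortly before them. If $S$ and $T$ are far apart, functions of the two families acquire their variances at different times. They are then nearly orthogonal, however often $S$ and $T$ alternate.

\subsection{Definitions}

All Markov chains below are real-valued and indexed by $\mathbb{Z}$ or by $\mathbb{N}=\{0,1,\dots\}$. We write $\lambda$ for Lebesgue measure on $[0,1]$ and $\|\cdot\|$ for the $\mathbb{L}_2$ norm of a random variable.

A copula $C$ is the distribution function of a probability measure $P_C$ on $[0,1]^2$ whose two marginals equal $\lambda$. Three basic ones are $\Pi(x,y)=xy$, $M(x,y)=\min(x,y)$ and $W(x,y)=\max(x+y-1,0)$. The fold product
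\[
C*D(x,y)=\int_0^1\partial_2C(x,t)\,\partial_1D(t,y)\,dt
\]
of two copulas is the copula obtained by composing their transition kernels \citep{Darsow1992}. It is associative and affine in each factor, its unit is $M$, and $\Pi*C=C*\Pi=\Pi$. Powers $C^n$ refer to this product, with $C^0=M$.

A stationary Markov chain is generated by $C$ and a continuous distribution function $F$ if $P(X_0\le x,X_1\le y)=C(F(x),F(y))$. The copula of $(X_0,X_n)$ is then $C^n$, by the Chapman--Kolmogorov equations. We denote by $c_n$ the density of the absolutely continuous part of $P_{C^n}$.

\begin{definition}
For a stationary Markov chain, let $\mu$ be the law of $X_0$ and $\mu_n$ the law of $(X_0,X_n)$. With $A,B\subset\mathbb{R}$ and $Q\subset\mathbb{R}^2$ ranging over Borel sets, put
\begin{align*}
\psi'_n&=\inf_{\mu(A)\mu(B)>0}\frac{\mu_n(A\times B)}{\mu(A)\mu(B)},
&\phi_n&=\sup_{\mu(A)>0,\,B}\Big|\frac{\mu_n(A\times B)}{\mu(A)}-\mu(B)\Big|,\\
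\beta_n&=\sup_Q|\mu_n(Q)-(\mu\times\mu)(Q)|,
&\rho_n&=\sup_{f,g\in\mathbb{L}_2(\mu)}|\mathrm{Corr}(f(X_0),g(X_n))|.
\end{align*}
Without stationarity, $\phi_n$ is the supremum of $|P(X_{u+n}\in B\mid X_u\in A)-P(X_{u+n}\in B)|$ over all $u,A,B$ with $P(X_u\in A)>0$.
\end{definition}

For Markov chains these coefficients agree with the ones defined from the whole past and the whole future; see Section 3.1 of \citet{Bradley2005}.

\begin{definition}
The interlaced coefficient $\rho^*_n$ is the supremum of $|\mathrm{Corr}(f,g)|$ over all $f\in\mathbb{L}_2(\sigma(X_s,s\in S))$ and $g\in\mathbb{L}_2(\sigma(X_t,t\in T))$, and all nonempty sets of times $S,T$ such that $|s-t|\ge n$ whenever $s\in S$ and $t\in T$.
\end{definition}

The chain is lower $\psi$-mixing if $\psi'_n\to1$. It is $\phi$-mixing, $\beta$-mixing, $\rho$-mixing or interlaced $\rho$-mixing if $\phi_n$, $\beta_n$, $\rho_n$ or $\rho_n^*$, respectively, tends to $0$.

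\subsection{Setup and Results}

The first result is Longla's theorem, stated with explicit rates.

\begin{theorem}[Lower $\psi$-mixing]\label{main}
Let $(X_i)$ be a stationary Markov chain generated by a copula $C$ and a continuous distribution function $F$. Assume that $c_m\ge c$ almost everywhere on $[0,1]^2$, for some integer $m\ge1$ and some $c\in(0,1)$. Put $\varepsilon_n=(1-c)^{\lfloor n/m\rfloor}$. Then, for every $n\ge1$,
\[
\max\{1-\psi'_n,\ \phi_n,\ \beta_n,\ \rho_n\}\le\varepsilon_n
\qquad\text{and}\qquad
\rho^*_n\le2\sqrt{\varepsilon_n}.
\]
In particular, all five mixing conditions hold at exponential rates.
\end{theorem}

Requiring $c<1$ loses nothing, since $c$ may be decreased. The second result is a by-product of the method and is not used in proving the first.

\begin{theorem}[Uniform mixing]\label{phi}
Every real-valued Markov chain, stationary or not, satisfies $\rho^*_n\le4\sqrt{\phi_n}$ for all $n\ge1$. In particular, if the chain is $\phi$-mixing, then it is interlaced $\rho$-mixing.
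\end{theorem}

This answers Question 5 of \citet{Bradley2005}, to which we know of no earlier answer. Both theorems are proved in Section 2, and examples follow in Section 3.

\section{Proofs of the Theorems}

\subsection{Theorem \ref{main}}

For $m=1$, the $\rho$-mixing conclusion is due to \citet{Beare2010} and the $\phi$-mixing conclusion to \citet{LonPel2012}. The splitting (\ref{split}) below is Doeblin's classical argument, and the four bounds that it gives directly are known. They are collected in Section 4 of \citet{MPP2021}, where the inequality $\rho\le1-\psi'$ is credited to Bradley.

The interlaced coefficient is where our proof differs from earlier work. An ingredient of \citet{Bradley1997}, his Lemma 3.1, compares events determined by the odd and the even terms of a sequence with an absorbing state. Section 2 of \citet{Bradley2015} restates that lemma alongside two further tools: an inequality passing from events to square-integrable functions, and the Cs\'aki--Fischer theorem on independent pairs of $\sigma$-algebras. We need none of these, and use the following lemma instead. Orthogonal expansions along a filtration have been used before to bound maximal correlations between families of variables, notably by \citet{Peyre2010}. The step that appears to be new is the localization (\ref{local}).

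\begin{lemma}\label{key}
Let $(X_i)$ be a Markov chain, $n\ge1$ and $\varepsilon\ge0$. Suppose that
\begin{equation}\label{one}
\|\E(H\mid Z,X_u)\|^2\le\varepsilon\|H\|^2
\end{equation}
whenever $u$ is a time, $Z$ is a finite (possibly empty) vector of variables $X_i$ with $i<u$, and $H=h(Z,X_{u+n})$ with $h$ bounded and Borel and $\E(H\mid Z)=0$. Then $\rho^*_n\le2\sqrt\varepsilon$.
\end{lemma}

\noindent\textit{Proof.}
Take $S,T,f,g$ as in the definition of $\rho_n^*$. Bounded functions of finitely many coordinates are dense in the two $\mathbb{L}_2$ spaces. We may therefore assume that $S$ and $T$ are finite and that $f$ and $g$ are bounded and centered. After relabeling time, $S,T\subset\mathbb{N}$.

Let $\mathcal{F}_t=\sigma(X_0,\dots,X_t)$, with $\mathcal{F}_{-1}$ trivial. Put $f_t=\E(f\mid\mathcal{F}_t)$ and, for $t\ge0$, $\Delta_tf=f_t-f_{t-1}$. Use the same notation for $g$. Martingale increments at different times are orthogonal, so
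\[
\|f\|^2=\sum_t\|\Delta_tf\|^2,\qquad
\|g\|^2=\sum_t\|\Delta_tg\|^2,\qquad
\E(fg)=\sum_t\E(\Delta_tf\,\Delta_tg).
\]
Let $S^-=\{t: s-n<t\le s\text{ for some }s\in S\}$, and define $T^-$ likewise. We claim that
\begin{equation}\label{local}
\sum_{t\notin S^-}\|\Delta_tf\|^2\le\varepsilon\|f\|^2 .
\end{equation}

Let $a<b$ be consecutive elements of $\{-1\}\cup S$, and put $u=b-n$. The times in $(a,b]$ that lie outside $S^-$ are those with $a<t\le u$. Suppose that there are some, and set $Z=(X_0,\dots,X_a)$ and $H=f_b-f_a$, so that $\E(H\mid Z)=0$. The variable $f$ depends only on $Z$ and on $(X_s,s\ge b)$. By the Markov property at time $b$, $f_b$ is a bounded Borel function of $(Z,X_b)$, and hence so is $H$. By the Markov property at time $u$,
\[
\E(H\mid Z,X_u)=\E(H\mid\mathcal{F}_u)=f_u-f_a .
\]
Thus (\ref{one}) gives
\[
\sum_{a<t\le u}\|\Delta_tf\|^2=\|f_u-f_a\|^2\le\varepsilon\|f_b-f_a\|^2=\varepsilon\sum_{a<t\le b}\|\Delta_tf\|^2 .
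\]
The intervals $(a,b]$ are disjoint, and $\Delta_tf=0$ for $t>\max S$. Summing over these intervals proves (\ref{local}).

The same bound holds for $g$ and $T^-$. Since $S$ and $T$ are at distance at least $n$, no time belongs to both $S^-$ and $T^-$. By the Cauchy--Schwarz inequality,
\[
|\E(fg)|\le\sum_{t\notin S^-}\|\Delta_tf\|\,\|\Delta_tg\|+\sum_{t\notin T^-}\|\Delta_tf\|\,\|\Delta_tg\|
\le2\sqrt\varepsilon\,\|f\|\,\|g\|.\qquad\square
\]

\medskip
\noindent\textit{Proof of Theorem \ref{main}.}
Since $F$ is continuous, $F(X_i)$ is uniform on $[0,1]$ and generates the same $\sigma$-algebra as $X_i$, up to null sets. Replacing $X_i$ by $F(X_i)$, we may assume that $\mu=\lambda$ and $\mu_n=P_{C^n}$.

By hypothesis, $D=(C^m-c\Pi)/(1-c)$ gives nonnegative mass to every rectangle. Its marginals are uniform, so it is a copula. Write $n=km+r$ with $0\le r<m$, and put $\varepsilon=\varepsilon_n=(1-c)^k$. In the expansion of $C^n=(c\Pi+(1-c)D)^k*C^r$, every fold product that contains $\Pi$ equals $\Pi$. Hence
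\begin{equation}\label{split}
\mu_n=(1-\varepsilon)(\lambda\times\lambda)+\varepsilon\nu,\qquad\text{where }\nu=P_{D^k*C^r}.
\end{equation}
This gives $1-\varepsilon\le\psi'_n\le1$. It also gives $\mu_n-\lambda\times\lambda=\varepsilon(\nu-\lambda\times\lambda)$. Since $\nu$ has the same marginals as $\mu_n$, each of $\phi_n,\beta_n,\rho_n$ equals $\varepsilon$ times the same coefficient computed from $\nu$. These coefficients never exceed $1$, so $\phi_n,\beta_n,\rho_n\le\varepsilon$.

It remains to check (\ref{one}). Write $\nu(dx,dy)=dx\,R(x,dy)$ with $R$ a Markov kernel. By (\ref{split}), $K(x,\cdot)=(1-\varepsilon)\lambda+\varepsilon R(x,\cdot)$ is a conditional law of $X_{u+n}$ given $X_u=x$. For $Z$ and $H$ as in Lemma \ref{key}, the Markov property gives
\[
G:=\E(H\mid Z,X_u)=(1-\varepsilon)\int h(Z,y)\,dy+\varepsilon\int h(Z,y)\,R(X_u,dy).
\]
The first term on the right is a function of $Z$. It is orthogonal to $G$, because $\E(G\mid Z)=0$, so subtracting it from $G$ cannot decrease the norm. Using this, then the Cauchy--Schwarz inequality, and then $\varepsilon R\le K$, we obtain
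\begin{align*}
\|G\|^2&\le\varepsilon^2\,\E\Big(\int h(Z,y)\,R(X_u,dy)\Big)^2
\le\varepsilon^2\,\E\int h(Z,y)^2R(X_u,dy)\\
&\le\varepsilon\,\E\int h(Z,y)^2K(X_u,dy)=\varepsilon\|H\|^2 .
\end{align*}
Lemma \ref{key} now gives $\rho_n^*\le2\sqrt{\varepsilon}$. \hfill$\square$

\subsection{Theorem \ref{phi}}

We check (\ref{one}) with $\varepsilon=4\phi_n$. The estimate is a conditional form of the inequality $\rho\le2\sqrt\phi$ of Cogburn and Ibragimov; see (1.13) in \citet{Bradley2005}. A similar bound in terms of Dobrushin's contraction coefficient is used by \citet{SV2005}.

Take $u,Z,H$ as in Lemma \ref{key}, and let $K(x,\cdot)$ be a regular conditional law of $X_{u+n}$ given $X_u=x$. For each Borel set $B$, the definition of $\phi_n$ gives
\[
|K(x,B)-P(X_{u+n}\in B)|\le\phi_n
\]
for almost every $x$ with respect to the law of $X_u$. One null set serves for all $B$ in a countable algebra generating the Borel sets, and hence, by approximation, for all Borel $B$.

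On an extension of the probability space, let $X'$ be a conditionally independent copy of $X_u$ given $Z$. Then $X'$ also avoids this null set almost surely. Thus the signed measure $\tau=K(X_u,\cdot)-K(X',\cdot)$ almost surely satisfies
\[
|\tau|(\mathbb{R})\le4\phi_n,\qquad |\tau|\le K(X_u,\cdot)+K(X',\cdot).
\]
Let $G=\E(H\mid Z,X_u)=\int h(Z,y)K(X_u,dy)$ and $G'=\int h(Z,y)K(X',dy)$. Given $Z$, these two variables are independent, identically distributed and centered. By the Cauchy--Schwarz inequality,
\[
2\|G\|^2=\E(G-G')^2=\E\Big(\int h(Z,y)\,\tau(dy)\Big)^2
\le4\phi_n\,\E\int h(Z,y)^2\,|\tau|(dy)\le8\phi_n\|H\|^2 .
\]
Lemma \ref{key} gives $\rho^*_n\le2\sqrt{4\phi_n}=4\sqrt{\phi_n}$. \hfill$\square$

\section{Examples and remarks}

We first record the rates obtained for two families treated in \citet{Longla2015}.

\begin{example}
With a continuous marginal, the Fr\'echet copula $aW+bM+(1-a-b)\Pi$, where $a,b\ge0$ and $0<a+b<1$, generates a chain with $\rho^*_n\le2(a+b)^{n/2}$. The Marshall--Olkin copula $\min(xy^{1-a},yx^{1-b})$, where $0<a,b<1$, generates one with $\rho_n^*\le2\max(a,b)^{n/2}$.
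\end{example}

In the first case $c_1=1-a-b$ almost everywhere. In the second, $c_1(x,y)$ equals $(1-a)y^{-a}$ or $(1-b)x^{-b}$ almost everywhere, so $c_1\ge1-\max(a,b)$. Theorem \ref{main} applies with $m=1$.

\begin{remark}
The proof of Theorem \ref{main} uses the density only to obtain $P_{C^m}(A\times B)\ge c\lambda(A)\lambda(B)$ for intervals $A,B$. The conclusions therefore hold whenever $\psi'_m\ge c$. This covers a mixture $C=\sum_ia_iC_i$ with positive weights in which some product $C_{i_1}*\cdots*C_{i_m}$ satisfies such a lower bound with constant $c$. Indeed, expanding $C^m$ shows that it satisfies the bound with constant $a_{i_1}\cdots a_{i_m}c$. We thus recover the lower $\psi$-mixing statements for mixtures in \citet{Longla2015}. The statements there on mixtures under $\rho$-, $\phi$- and $\beta$-mixing assumptions are separate results and are not treated here.
\end{remark}

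\begin{example}
Consider the stationary chain on $\mathbb{N}$ that moves from $j$ to $0$ or to $j+1$, each with probability $1/2$. For every $n\ge1$,
\[
\psi'_n=0,\qquad\phi_n\le2^{-n},\qquad2^{-n/2}\le\rho^*_n\le4\cdot2^{-n/2}.
\]
So Theorem \ref{phi} applies to chains that are not lower $\psi$-mixing, and its exponent $1/2$ cannot be increased.
\end{example}

The invariant law is $\mu(\{j\})=2^{-j-1}$. Given $X_0=j$, the law of $X_n$ agrees with $\mu$ on $\{0,\dots,n-1\}$ and puts the remaining mass $2^{-n}$ at $j+n$. This gives the first two assertions, and Theorem \ref{phi} gives the upper bound on $\rho_n^*$. Up to a null set, the event $\{X_n=j+n\}$ is contained in $\{X_0=j\}$. With $p=2^{-j-1}$, the indicators of these events therefore have correlation
\[
2^{-n/2}\sqrt{\frac{1-p}{1-2^{-n}p}},
\]
which tends to $2^{-n/2}$ as $j\to\infty$.

\begin{conclusion}
For Markov chains, Lemma \ref{key} reduces interlaced $\rho$-mixing to a variance estimate across a single gap of length $n$. The Markov property is needed in its proof to ensure that $f_b$ does not depend on the variables strictly between times $a$ and $b$. The argument therefore does not decide whether $\phi$-mixing implies interlaced $\rho$-mixing for general sequences, which is Question 2 of \citet{Bradley2005}.
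\end{conclusion}

\end{document}
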